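# A Short Proof of Asymptotic Validity and Optimality for Signal Classification Under Regular HMM Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Xiang, Chen and Qiu (2024) proposed procedures that classify features observed in two studies under a four-state hidden Markov model, controlling either the total or the set-specific marginal false discovery rates. Their main result is that the data-driven procedures attain the nominal rates and the oracle power asymptotically. This paper proves that result, together with the oracle theorems, by one compactness argument that treats both error criteria at once. No threshold or Lagrange multiplier has to be shown consistent. Besides consistency of the parameter estimates and the original conditions on the levels, we make explicit two regularity conditions: ties have probability zero, and the levels are strictly attainable. The statements are false if these are simply omitted. If a set-specific level exceeds 1/2, we also assume that the procedures are defined and that the oracle's discoveries in that class are not negligible.

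**Keywords:** Hidden Markov model; Local index of significance; Marginal false discovery rate; Weak convergence.

## 1 Introduction

When two genomic studies measure the same features, one often wants to know whether each feature is a signal in the first study, the second, both or neither. Xiang, Zhao and Cai (2019) formulated this signal classification problem for independent features. They sought to maximize the expected number of correct discoveries under total or set-specific constraints on the marginal false discovery rate (mFDR). Li et al. (2024) extended the theory to a hidden Markov model (HMM). Their Theorems 1 and 2 concern oracle procedures. Their Theorems 3 and 4, which we regard as the main result, give the asymptotic validity and optimality of the plug-in versions.

The usual route to such results, going back to Sun and Cai (2007, 2009), is to show that an estimated threshold approaches the oracle threshold and then to compare the two decision regions. Related analyses are given by Abraham, Castillo and Gassiat (2022) for nonparametric two-state HMMs and by Lyu, Zhang and Cao (2024) for replicability in four-state HMMs. For independent mixtures, Marandon et al. (2022) treat an analogue of the total problem using Vapnik–Chervonenkis classes and a continuous, increasing distribution function. The set-specific problem is more delicate, since its three multipliers are defined only as the limit of a coupled recursion.

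In this paper, each procedure is viewed as acting on a probability law: the law of the posterior probabilities for the oracle, and their estimated empirical law for the data-driven procedure. We show that the resulting rule is continuous at every regular law, and that the two laws have the same limit. Continuity along a constant sequence gives the oracle theorems, and continuity along the two convergent sequences gives the main result. The argument needs no consistency of multipliers, no strict monotonicity, no empirical process bound, and no interchange of the recursion limit with the sample size limit.

Several ingredients are borrowed. The Lagrangian comparison is the classical Neyman–Pearson argument, and the recursion and its monotonicity come from Xiang et al. (2019). The doubly infinite posterior was used by Sun and Cai (2009). The forgetting bound is the standard Doeblin argument (Cappé, Moulines and Rydén, 2005), and De Castro, Gassiat and Le Corff (2017) give quantitative results on plug-in posteriors. Compactness followed by uniqueness is a familiar pattern in consistency proofs. Our contribution is to apply it to the rules rather than the multipliers, through a property shared by all four procedures. The supplementary file of Li et al. (2024) was not available to us, and none of their results is used.

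Section 2 sets up the problem, Section 3 states the results, Section 4 examines the assumptions, and Section 5 concludes. The proofs are in the Supplementary Materials at the end.

## 2 Problem Formulation

### 2.1 Some definitions

Let $S_j=0,1,2,3$ encode $(\theta_{1j},\theta_{2j})=(0,0),(1,0),(0,1),(1,1)$. The sequence $(S_j)$ is a stationary Markov chain with transition probabilities $a_{uv}\ge\epsilon>0$. Given the chain, the $X_{ij}$ are independent with densities $f_{i\theta_{ij}}$. Write $X_j=(X_{1j},X_{2j})$, and let $g_k$ be its density in state $k$. We extend the process to all $j\in\mathbb Z$ and observe $X_1,\dots,X_m$.

The local indices of significance are
$$L_j^k=P(S_j\ne k\mid X_1,\dots,X_m),\qquad k=1,2,3.$$
The vector $L_j$ lies in the compact set $\Delta=\{L\in[0,1]^3:\sum_k(1-L^k)\le1\}$, on which $L^k+L^{k'}\ge1$ for $k\neq k'$. Define $L_j^\infty$ in the same way by conditioning on $(X_l)_{l\in\mathbb Z}$. Let $J$ be uniform on $\{1,\dots,m\}$ and independent of everything else. Denote the law of $L_J$ by $\nu_m$ and that of $L_0^\infty$ by $\nu_\infty$. Throughout, $\|\cdot\|$ is the maximum norm.

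### 2.2 Signal classification in a hidden Markov model

A *rule* for a law $\nu$ on $\Delta$ is a joint law of $L\sim\nu$ and a label $\delta\in\{0,1,2,3\}$. Given levels $\alpha_k\in(0,1)$, put
$$T=\sum_{k=1}^3E\{I(\delta=k)(1-L^k)\},\quad N_k=E\{I(\delta=k)(L^k-\alpha_k)\},\quad R_k=P(\delta=k).$$
One notation serves both problems.

- In the *set-specific* problem, $N=(N_1,N_2,N_3)$, $R=(R_1,R_2,R_3)$ and $\lambda\in[0,\infty)^3$. As in Li et al. (2024), we always assume $\alpha_k+\alpha_{k'}\le1$ for $k\ne k'$.
- In the *total* problem, all $\alpha_k$ equal $\alpha$, all $\lambda_k$ equal a scalar $\lambda\ge0$, $N=\sum_kN_k$ and $R=\sum_kR_k$.

A procedure $(\delta_1,\dots,\delta_m)$ based on the data induces the rule $(L_J,\delta_J)$ for $\nu_m$. By conditioning on the data, its expected number of true positives and its error rates are
$$\mathrm{ETP}=mT,\qquad \mathrm{mFDR}_{\rm T}=\alpha+N/R,\qquad \mathrm{mFDR}^k_{\rm S}=\alpha_k+N_k/R_k. \tag{1}$$

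Define the scores
$$s_0=0,\qquad s_k=1-L^k-\lambda_k(L^k-\alpha_k),\quad k=1,2,3.$$
A *$\lambda$-rule* is a rule whose label maximizes the score almost surely. Since
$$E\,s_\delta=T-\lambda\cdot N, \tag{2}$$
the $\lambda$-rules are exactly the rules for $\nu$ that maximize $T-\lambda\cdot N$. We write $T(\lambda)$ and $N(\lambda)$ for the values under a fixed way of breaking ties.

The law $\nu$ is called *regular* if the following hold.

**(R1)** For every $\lambda$, the maximizing label is unique $\nu$-almost surely.

**(R2)** $\nu(L^k<\alpha_k)>0$ for every $k$ in the set-specific problem, and for some $k$ in the total problem.

**Remark 1.** The $\lambda$-rules are the rules (3) and (4) of Li et al. (2024). As their Lagrangian and constraints require, label 0 carries no penalty and $N$ is averaged over $j$. Condition (R1) says that their arg min is well defined. If (R2) fails, no rule has the corresponding mFDR below the nominal level.

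## 3 Validity and Optimality of the Procedures

### 3.1 Oracle procedures

Given a law $\nu$, the multiplier for the total problem is
$$\lambda^*=\inf\{\lambda\ge0:N(\lambda)\le0\}. \tag{3}$$
For the set-specific problem it is $\lambda^*=\lim_t\lambda^{(t)}$, where $\lambda^{(0)}=(\infty,\infty,\infty)$ and
$$\lambda_k^{(t)}=\inf\{0\le x\le\lambda_k^{(t-1)}:N_k(x,\lambda_{-k}^{(t-1)})\le0\}. \tag{4}$$
Here $x$ replaces the $k$th coordinate, $\infty\cdot0=0$, and ties are broken against $k$ when $N_k$ is evaluated. The oracle procedure is the $\lambda^*$-rule for $\nu_m$.

Only one property of these definitions is needed. Call a finite $\lambda$ *calibrated* for $\nu$ if, for each coordinate $i$ of $\lambda$, every neighborhood of $\lambda$ contains

- a point $\lambda'$ for which some $\lambda'$-rule has $i$th coordinate of $N$ at most 0, and
- if $\lambda_i>0$, a point $\lambda''$ for which some $\lambda''$-rule has $i$th coordinate of $N$ at least 0.

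**Proposition 1.** *Let $\mu_n\to\nu$ weakly, where $\nu$ is regular, and let $\lambda^{(n)}$ be calibrated for $\mu_n$. Then:*

*(i) the sequence $\lambda^{(n)}$ is bounded, and each limit point $\lambda$ satisfies, under $\nu$,*
$$N(\lambda)\le0,\qquad\lambda\cdot N(\lambda)=0; \tag{5}$$

*(ii) all solutions of (5) give the same rule $\rho_\nu$, and any $\lambda^{(n)}$-rules for $\mu_n$ converge weakly to $\rho_\nu$. In particular, their values $(T,N,R)$ converge to those of $\rho_\nu$.*

**Proposition 2.** *Let $\nu$ be regular or finitely supported. The multiplier $\lambda^*$ is calibrated whenever it exists and is finite. This is always so in the total problem, and in the set-specific problem when all $\alpha_k\le1/2$.*

The remaining hypothesis of Li et al. (2024) on the levels is the following.

**(L)** Under $\nu_m$, $N(0)\ge0$ in the total problem, and $N(\lambda)=0$ for some $\lambda$ in the set-specific problem.

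**Theorem 1.** *Suppose that $\nu_m$ is regular and (L) holds. If a set-specific level $\alpha_k$ exceeds $1/2$, suppose also that (4) has a finite limit and that the oracle has $R_k>0$. Then, in either problem:*

*(i) every constrained mFDR of the oracle equals its nominal level;*

*(ii) no procedure satisfying the same mFDR constraints has a larger ETP.*

### 3.2 Data-driven procedures

Let $\hat L_j$ be $L_j$ computed with estimated parameters, and let $\hat\nu_m$ be the empirical law of $\hat L_1,\dots,\hat L_m$. The data-driven procedure computes $\hat\lambda^*$ by applying (3) or (4) to $\hat\nu_m$. It then maximizes the estimated scores, breaking ties arbitrarily.

The total procedure also has a step-up form. Let $M_1\le\dots\le M_m$ be the ordered values of $\min_k\hat L_j^k$, and let $r\ge0$ be the largest index with $\sum_{j\le r}(M_j-\alpha)\le0$. The first $r$ features receive their minimizing labels, and the others receive label 0.

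This form has a calibrated multiplier too. If $r=m$, take $\lambda=0$. Otherwise $M_{r+1}>\alpha$, and we take $\lambda=(1-M_{r+1})/(M_{r+1}-\alpha)$. Selecting the first $r$ features and selecting the first $r+1$ are then both $\lambda$-rules for $\hat\nu_m$, with $N\le0$ and $N>0$ respectively.

**Assumption 1 (consistency).** In probability, $\hat a_{uv}\to a_{uv}$ and $\hat f_{ib}(X_{iJ})-f_{ib}(X_{iJ})\to0$, for all $u,v$, $i=1,2$ and $b=0,1$.

**Remark 2.** Nothing is required of the estimated initial distribution. The condition on the densities holds for locally uniformly consistent estimates. It also holds for any consistent $\hat\gamma$ in a family $f(x;\gamma)$ that is continuous in $\gamma$. Indeed, when $\|\hat\gamma-\gamma\|\le c$, the error is at most $\sup_{\|\gamma'-\gamma\|\le c}|f(X_{iJ};\gamma')-f(X_{iJ};\gamma)|$. This bound has a law free of $m$ and tends to zero with $c$.

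**Proposition 3.** *Under Assumption 1, $E\|L_J-L_J^\infty\|\to0$ and $E\|\hat L_J-L_J^\infty\|\to0$. Moreover, $\nu_m\to\nu_\infty$ weakly, and $\hat\nu_m\to\nu_\infty$ weakly in probability.*

**Theorem 2 (main theorem).** *Suppose that Assumption 1 holds, that the hypotheses of Theorem 1 hold for all large $m$, and that $\nu_\infty$ is regular. If a set-specific level $\alpha_k$ exceeds $1/2$, suppose also that the data-driven recursion has a finite limit with probability tending to one and that the oracle has $\liminf_mR_k>0$. Then the data-driven procedures satisfy:*

*(i) $\mathrm{mFDR}_{\rm T}=\alpha+o(1)$ in the total problem, and $\mathrm{mFDR}_{\rm S}^k=\alpha_k+o(1)$ for $k=1,2,3$ in the set-specific problem;*

*(ii) $\mathrm{ETP}(\text{data-driven})/\mathrm{ETP}(\text{oracle})=1+o(1)$ in both problems.*

## 4 Examples

This section is not used in the proofs. It shows that regularity holds in the usual models, and explains why some conditions must be added to the original statements.

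**Example 1 (regular models).** Suppose that the likelihood ratios $\ell_i=f_{i1}(X_{ij})/f_{i0}(X_{ij})$ have no atoms. This holds for a normal null and any different finite normal mixture, since the ratio is then a nonconstant analytic function.

For every $m\le\infty$, the posterior of $S_j$ is proportional to $(q_0,q_1\ell_1,q_2\ell_2,q_3\ell_1\ell_2)$, where $q_k\ge\epsilon^2$ is its posterior given the other observations. The difference of two scores is a nonconstant affine function of $L$. A tie therefore forces
$$c_0q_0+c_1q_1\ell_1+c_2q_2\ell_2+c_3q_3\ell_1\ell_2=0$$
for a fixed $c\ne0$. Given $S_j$ and the other observations, $\ell_1$ and $\ell_2$ are independent and atomless, so this event has probability zero. Thus (R1) holds for all $m\le\infty$.

By Jensen's inequality, $E(\alpha_k-L_j^k)_+$ cannot decrease as observations are added. Hence (R2) for one $m$ implies (R2) for all larger $m\le\infty$. For $N(0,1)$ against $N(\mu_i,1)$ with $\mu_i\neq0$, the pair $(\ell_1,\ell_2)$ has full support in $(0,\infty)^2$, so (R2) holds at all levels.

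**Example 2 (regularity cannot be omitted).** Let all $a_{uv}=1/4$. Let $f_{i1}/f_{i0}$ equal 9 on a set of null probability $0.1$ and $1/9$ elsewhere. Break ties in favor of label 0. Then $\min_kL^k$ equals $0.19$ with probability $3/4$ and $0.91$ otherwise. At $\alpha=0.2$, condition (L) holds, but the total oracle has mFDR $0.19$.

If all levels equal $0.19$, both oracles attain them. Replacing 9 by $9-1/m$ and renormalizing gives a consistent estimate for which every $\hat L_j^k>0.19$. The data-driven procedures then discover nothing.

**Example 3 (a level above 1/2).** The recursion (4) can break down even under regularity and (L). Take levels $(0.9,0.1,0.1)$ and let all $\theta_{ij}$ be independent. If $U$ and $V$ are the two posterior signal probabilities, then
$$1-L=(U(1-V),\ (1-U)V,\ UV).$$
Start with $U=0.05,1$ with probabilities $0.99,0.01$, and $V=0,0.8,1$ with probabilities $1/4,1/2,1/4$. Spread each atom uniformly over an adjacent subinterval of $(0,1)$ of small length $\tau$. A posterior with density $h$ arises from observation densities proportional to $(1-x)h(x)$ and $xh(x)$, with prior $\int xh(x)\,dx$. So this defines a model, and it is regular.

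When $\tau=0$, the only ties at $\lambda^\circ=(1,38/7,5)$ occur at $(U,V)=(0.05,0)$, $(0.05,0.8)$ and $(1,0.8)$. Giving fractions $20/99$, $5/28$ and $1/2$ of these atoms the labels 1, 2 and 3, respectively, yields $N=0$. Varying the fractions moves $N$ over a neighborhood of 0. By (2), the convex function $E\max_ks_k$ therefore has a strict minimum at $\lambda^\circ$. For small $\tau>0$ it has a minimizer nearby, where its gradient $-N$ vanishes. Thus (L) holds.

However, the first iterate of (4) tends to $(1,38/7,2/43)$ as $\tau\to0$. At the second step, the mass near $(1,0.8)$ receives label 3 for every permitted $x$. It contributes $0.0005+o(1)$ to $N_3$, while the only negative contribution, from $(1,1)$, is $-0.00025+o(1)$. The set in (4) is therefore empty for small $\tau$.

## 5 Discussion

The multipliers in this problem need not be unique, but the rule they determine is. Working with the rule removes the need to follow the multipliers or the recursion as $m$ grows. The proof of Theorem 2 applies to any algorithm that returns a calibrated multiplier. We have treated the set-specific procedure as Li et al. (2024) define it, through (4), and have not separately analyzed the grid search they suggest for computing it. The Markov structure enters the proofs only through Proposition 3, so the argument extends to other dependence models for which that proposition holds.

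## Supplementary Materials

Besides elementary facts on weak convergence, we use only Birkhoff's theorem: the empirical law of a stationary ergodic sequence in a compact metric space converges weakly, almost surely, to its marginal law.

### S.1 Proof of Proposition 1

*Boundedness.* Fix a constraint. For the $k$th set-specific constraint, put $c=L^k-\alpha_k$ and call a feature *counted* if its label is $k$. For the total constraint, put $c=\min_kL^k-\alpha$ and call a feature counted if its label is nonzero. Under any $\lambda$-rule, the corresponding coordinate of $N$ is $E\{c\,I(\text{counted})\}$.

By (R2), there is $\eta\in(0,1)$ with $\nu(c<-\eta)>\eta$. This set is open, so $\mu_n(c<-\eta)>\eta$ for large $n$. Suppose the multiplier of the constraint is $x>\eta^{-2}$.

A counted feature has a nonnegative score, so $c\le1/x$. Also, every feature with $c<-\eta$ is counted, because the relevant score exceeds 1. In the total problem it only has to beat $s_0=0$. In the set-specific problem, the other labels have $L^{k'}\ge1-L^k>\alpha_{k'}$ and hence $s_{k'}\le1$. Therefore, whatever the other multipliers,
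$$E\{c\,I(\text{counted})\}\le 1/x-\eta^2<0. \tag{6}$$
Calibration now forces this coordinate of $\lambda^{(n)}$ to be at most $\eta^{-2}$ for large $n$.

*Passage to the limit.* Suppose that $\lambda^{(n)}\to\lambda$ along a subsequence. Rules are laws on the compact space $\Delta\times\{0,1,2,3\}$, and $\max_ks_k-s_\delta$ is nonnegative and continuous in $(\lambda,L,\delta)$. Hence every weak limit point of the $\lambda^{(n)}$-rules is a $\lambda$-rule for $\nu$. By (R1) there is only one such rule, so the rules converge to it. Their values $(T,N,R)$ converge too, being integrals of continuous functions of $(L,\delta)$.

The same reasoning applies to the points $\lambda'$ and $\lambda''$ supplied by calibration, chosen within $1/n$ of $\lambda^{(n)}$. Thus each coordinate of $N(\lambda)$ is at most 0, and is at least 0 if its multiplier is positive. This is (5).

*Uniqueness.* If $\lambda$ and $\kappa$ both satisfy (5), then (2) gives
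$$T(\lambda)=T(\lambda)-\lambda\cdot N(\lambda)\ \ge\ T(\kappa)-\lambda\cdot N(\kappa)\ \ge\ T(\kappa).$$
By symmetry, equality holds throughout. The $\kappa$-rule is therefore a $\lambda$-rule, and the two coincide by (R1). Every subsequence of the rules thus has a further subsequence converging to this one rule $\rho_\nu$, which proves (ii). ∎

### S.2 Proof of Proposition 2

A finite infimum in (3) or (4) is approached by points where the constraint holds, and the constraint fails at all smaller points. This gives calibration directly for (3). It gives calibration for (4) on letting $t\to\infty$, since $(\lambda_k^{(t)},\lambda_{-k}^{(t-1)})\to\lambda^*$.

The infimum in (3) and the first infima in (4) are finite. For regular $\nu$ this follows from (6). For finitely supported $\nu$, a large $\lambda_k$ excludes from class $k$ every feature with $L^k>\alpha_k$.

It remains to show that (4) can be continued when all levels are at most $1/2$. In the set-specific problem, for any multipliers,
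$$L^k<\min(\alpha_k,1/2)\quad\Longrightarrow\quad\delta=k, \tag{7}$$
because then $L^{k'}>\alpha_{k'}$ and $s_{k'}\le1-L^{k'}<1/2<s_k$ for the other nonzero labels $k'$. So the multipliers affect only features with $L^i\ge\alpha_i$ for all $i$.

For such a feature, the indicator of $s_k>\max_{i\ne k}s_i$ is right-continuous in $\lambda_k$ and nondecreasing in the other multipliers. The same is therefore true of $N_k$. Hence each infimum in (4) is attained, and $N_k(\lambda^{(t)})\le0$ still holds after the other coordinates are lowered. The next set in (4) is thus nonempty, and $\lambda^{(t)}$ decreases to a finite limit. ∎

### S.3 Proof of Theorem 1

By Proposition 2, $\lambda^*$ is calibrated. Proposition 1, applied to a constant sequence, shows that it satisfies (5). In the total problem, (5) and $N(0)\ge0$ give $N(\lambda^*)=0$. In the set-specific problem, the zero of $N$ supplied by (L) also satisfies (5). It therefore gives the same rule, and again $N(\lambda^*)=0$.

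Every coordinate of $R$ is positive. In the total problem, this follows from (R2), since a feature with $\min_kL^k<\alpha$ has a positive score. In the set-specific problem, it follows from (R2) and (7), or from the hypothesis if $\alpha_k>1/2$. Now (1) gives (i).

Any competitor has $N\le0$, so (2) gives
$$T\le T-\lambda^*\cdot N\le T(\lambda^*)-\lambda^*\cdot N(\lambda^*)=T(\lambda^*).\qquad∎$$

### S.4 Proof of Proposition 3

Fix $w\ge1$. Let $W_j(u,v)$ be the vector of probabilities of $S_j\ne k$, given $S_{j-w}=u$, $S_{j+w}=v$ and the $X_l$ with $|l-j|<w$. It is computed by giving each path $z$ from $u$ to $v$ the weight
$$\prod_{l=j-w+1}^{j+w}a_{z_{l-1}z_l}\prod_{|l-j|<w}g_{z_l}(X_l).$$
The total weight is almost surely positive. Under the normalized weights, the path is a Markov chain with transition probabilities
$$\frac{a_{yy'}b_l(y')}{\sum_xa_{yx}b_l(x)}\ \ge\ \epsilon\,\frac{b_l(y')}{\sum_xb_l(x)},$$
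where the backward weights $b_l$ depend on neither $y$ nor $u$.

Two copies started from different values of $u$ can thus be coupled to meet with probability at least $\epsilon$ at each step. Changing $u$ therefore changes $W_j(u,v)$ by at most $(1-\epsilon)^w$. Only $\epsilon\le a_{yy'}\le1$ was used, so reading the path backwards gives the same bound for $v$. The sixteen vectors $W_j(u,v)$ hence form a set of diameter at most $2(1-\epsilon)^w$.

Suppose $w<J\le m-w$, an event whose probability tends to one. By the Markov property, $L_J^\infty$ is a convex combination of the $W_J(u,v)$, and $\hat L_J$ is a convex combination of their plug-in versions $\hat W_J(u,v)$.

Each $W_J(u,v)$ is a rational function, with almost surely positive denominator, of the transition probabilities and finitely many values $f_{ib}(X_{i,J+l})$. By stationarity, the joint law of these inputs does not depend on $m$. Their estimation errors tend to zero in probability by Assumption 1, since the laws of $J+l$ and $J$ differ by at most $|l|/m$ in total variation. The continuous mapping theorem gives $\hat W_J(u,v)-W_J(u,v)\to0$ in probability, and so
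$$\|\hat L_J-L_J^\infty\|\le2(1-\epsilon)^w+o_P(1).$$
The left side is bounded and $w$ is arbitrary, so $E\|\hat L_J-L_J^\infty\|\to0$. Taking the true parameters as the estimates gives $E\|L_J-L_J^\infty\|\to0$, and hence $\nu_m\to\nu_\infty$.

Finally, $(L_j^\infty)$ is a stationary function of a mixing chain and independent i.i.d. noise, so it is ergodic. Its empirical law converges to $\nu_\infty$ by Birkhoff's theorem. The bounded Lipschitz distance from that empirical law to $\hat\nu_m$ is at most $m^{-1}\sum_j\|\hat L_j-L_j^\infty\|$, whose mean tends to zero. ∎

### S.5 Proof of Theorem 2

Let $(T_\infty,N_\infty,R_\infty)$ be the values of the rule $\rho_{\nu_\infty}$. By Propositions 1–3, the oracle's values $(T,N,R)$ converge to them. Theorem 1 gives $N_\infty=0$. Every coordinate of $R_\infty$ is positive, by the argument in S.3 applied to $\nu_\infty$, or by hypothesis for a level above $1/2$. A rule with $N=0$ has $T=\sum_k(1-\alpha_k)R_k$, so $T_\infty>0$.

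Given the data, the data-driven procedure defines a rule $(\hat L_J,\hat\delta_J)$ for $\hat\nu_m$, with values $(\hat T,\hat N,\hat R)$. Every subsequence has a further subsequence along which, almost surely, $\hat\nu_m\to\nu_\infty$ and the multiplier is eventually calibrated. Proposition 1 applies to each such realization. Therefore
$$(\hat T,\hat N,\hat R)\to(T_\infty,0,R_\infty)$$
in probability, and in mean by boundedness.

Replacing $\hat L_J$ by $L_J$ changes each of these means by at most $E\|\hat L_J-L_J\|$, which tends to zero. The true values $(T,N,R)$ of the data-driven procedure thus have the same limit $(T_\infty,0,R_\infty)$ as those of the oracle. Both conclusions follow from (1). ∎
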